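\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{What Transversal Pooling Forgets:\\ A Sampling Theorem for Max Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

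\begin{document}

\maketitle

\begin{abstract}
Max pooling is meant to discard small displacements of its input and to keep everything else.
We prove that for every dimension, every bandwidth, and every convex pooling cell, however large, finitely many compactly supported templates followed by transversal max pooling determine each bounded bandlimited signal up to a translation no longer than the diameter of the cell, with H\"older stability.
Once the cell is wider than a wavelength, no finite bank of templates removes this ambiguity.
The recovery theorem survives pooling over a finite group of planar rotations, provided that at least seven orientations are retained.
\end{abstract}

\section{Introduction}

A pooling layer throws information away on purpose.
In the \emph{transversal pooling neural networks} of King, Mixon, Perlmutter, and Ver Hoef~\cite{KMPV}, an input $f$ is correlated with transformed copies of a template $\psi$, the transformation group is tiled by the translates $\lambda H$ of a transversal $H$, and only the largest correlation in each tile is kept.
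For the group of translations $T_x$ and a bank of templates $\psi_1,\ldots,\psi_m$, the output is
\begin{equation}\label{eq:Phi}
\Phi(f)(\lambda)=\Big(\sup_{x\in\lambda+H}\ip{f}{T_x\psi_j}\Big)_{j=1}^m,\qquad\lambda\in\Lambda,
\end{equation}
where $\Lambda$ is a lattice.
This is the continuum model of a convolutional layer followed by max pooling.

The architecture is designed to ignore small transformations and to remain sensitive to other changes of the input.
The estimates of~\cite{KMPV} concern the first goal, since they bound from above how far an output can move.
The second goal calls for lower bounds, and it raises three questions:
\begin{enumerate}
\item[(a)] which differences between two inputs survive pooling;
\item[(b)] can a fixed finite set of local templates detect all of these differences, stably and for inputs of unlimited extent; and
\item[(c)] are small transformations ever truly discarded?
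\end{enumerate}

To see what is at stake in (a), suppose that $f$ is a $\Lambda$-periodic texture.
Each tile then contains a full period, so all translates of $f$ have the same output.
If we pooled by taking means or mean squares, we would lose much more, since the output would depend only on the mean of $f$ and the moduli of its Fourier coefficients.
For max pooling, one might fear losses of a different kind.
The layer does not record where a maximum occurred, different templates attain their maxima at different places, and a tile may contain arbitrarily many oscillations of the input.

We show that for bandlimited inputs, a suitable finite bank loses nothing except a small translation.
We also show that this loss cannot be avoided, even for signals of finite energy.
Section~\ref{sec:overview} describes these results after a review of earlier work.

\subsection{Related Work}

\subsubsection{Inverting Pooling Layers}

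Bruna, Szlam, and LeCun~\cite{BSL} studied recovery from pooled coefficients in $\bR^N$.
They gave lower Lipschitz bounds in terms of the underlying frame, and they proved that max pooling of absolute values is injective up to sign when there are at least $4N$ pools of independent Gaussian vectors.
That result does not cover shared weights, and its number of parameters grows with the input.
Gilbert et al.~\cite{GZLZL} analyze approximate inversion of random convolutional layers through a sparse signal model, and Puthawala et al.~\cite{PKLDH} give injectivity criteria for convolutional ReLU layers of stride one.
The stability of max pooling under shifts is studied in~\cite{KMPV,LPPA,Zhang}.

\subsubsection{Max Filtering}

When the transversal is the whole group, transversal pooling becomes the \emph{max filtering} of Cahill, Iverson, Mixon, and Packer~\cite{CIMP}.
For a finite or compact group acting orthogonally on $\bR^N$, a bank of $2N$ generic max filters separates orbits~\cite{CIMP,MQ}, and for finite groups, every separating bank is bilipschitz~\cite{BT}.
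These are the closest relatives of our main theorem.
The separation results rest on a semialgebraic dimension count (see also~\cite{DG}), which is unavailable when finitely many templates must handle an infinite-dimensional space of inputs.
Stability is also delicate in infinite dimensions.
Phase retrieval is never uniformly stable there~\cite{CCD}, and the quotient of $\ell^2(\bZ)$ by shifts has no bilipschitz embedding into Hilbert space~\cite{DR}.

\subsubsection{Sampling Theory}

The generalized sampling theorem of Papoulis~\cite{Papoulis} says that a bandlimited signal can be recovered from samples at any stride, provided that one uses enough linear channels.
Our main theorem is a counterpart in which each sample is replaced by a maximum over a cell.
Nonlinear analogues of sampling theorems often fail.
For example, lattice samples of a spectrogram never determine all square-integrable signals up to phase~\cite{GL}.
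Likewise, the wavelet maxima representation of Mallat and Zhong~\cite{MZ}, which records positions as well as values, is not injective~\cite{Meyer}.

\subsubsection{Growth of Entire Functions}

Donnelly and Fefferman~\cite{DF} showed that a holomorphic function with controlled growth on a large ball has bounded growth on most small cubes.
A related division into good and bad intervals appears in Kovrijkine's work on bandlimited functions~\cite{Kovrijkine}, and growth conditions for families of analytic functions are studied in~\cite{RY}.
We need a statement of this type that holds at one point for every member of a nonlinear family.
Such uniformity is related to the transcendental B\'ezout problem, which has a negative answer in general~\cite{CS,BPPSS}.
Our proof uses the fact that the family comes from a group action.

\subsection{Overview and Roadmap}\label{sec:overview}

\paragraph{The main difficulty.}
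With infinitely many templates, one could recover the convex hull of the translates of $f$ over a cell, and then read off those translates as extreme points.
A finite bank reveals only finitely many supporting hyperplanes per cell.
Moreover, bandlimited functions can \emph{superoscillate}~\cite{FK}: on a bounded set they can approximate any continuous function, at the price of being much larger elsewhere.
Consequently, no cell chosen in advance can be expected to tell two given signals $f$ and $g$ apart.
We must find a cell in which $f$, $g$, and \emph{all} of the differences $T_af-g$ with $a\in H-H$ are free of superoscillation.
We must also allow these differences to be arbitrarily small compared with $f$, and we must allow $f$ to be nearly periodic or nearly constant in some directions.

\paragraph{Contributions.}
\begin{enumerate}
\item We answer (a) and (b) with a sampling theorem for max pooling (Theorem~\ref{thm:main}). At every stride, finitely many templates determine each bounded bandlimited signal up to a small translation, with H\"older stability. The templates may be random, and their supports may be arbitrarily small.
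\item We answer (c) in Theorem~\ref{thm:ambiguity}. For signals of finite energy, the ambiguity can be made as small as desired, but it cannot be removed if the cell is wider than a wavelength. In one dimension, this threshold is sharp.
\item We extend the sampling theorem to joint pooling over planar translations and rotations (Theorem~\ref{thm:rot}). Here the crystallographic restriction determines how many orientations must be retained.
\item We prove a Donnelly--Fefferman type theorem for the nonlinear family $\{T_af-g\}$ (Theorem~\ref{thm:tame}).
\end{enumerate}
Our proofs use compactness, and they do not give explicit values for the number of templates or the H\"older exponent.

\paragraph{Roadmap.}
Section~\ref{sec:results} states the main results.
Section~\ref{sec:tame} shows that a cell without superoscillation exists.
Section~\ref{sec:recovery} shows that a finite bank separates signals in such a cell, and it completes the proof of the sampling theorem.
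Sections~\ref{sec:ambiguity} and~\ref{sec:rot} treat the size of the ambiguity and pooling over rotations.
Appendix~\ref{app:linear} contains the part of the argument that concerns linear families.

\section{A Sampling Theorem for Transversal Pooling}\label{sec:results}

\subsection{Setup and Notation}

We write $B(x,r)$ for the closed ball in $\bR^d$, $|X|$ for the Lebesgue measure of a set $X$, $\partial_v$ for the derivative along $v\in\bR^d$, and $T_af(x)=f(x-a)$.
Fix $\tau>0$.
The \emph{Bernstein space} $\bB_\tau$ consists of the bounded continuous functions $f:\bR^d\to\bR$ whose Fourier transform, in angular frequency, is supported in $B(0,\tau)$.
It contains every real square-integrable function with such a spectrum, and its shortest wavelength is $2\pi/\tau$.
Each $f\in\bB_\tau$ extends to an entire function on $\bC^d$, and
\begin{equation}\label{eq:bernstein}
|f(z)|\le e^{\tau|\operatorname{Im}z|}\norm{f}_\infty,\qquad \norm{\partial_vf}_\infty\le\tau|v|\,\norm{f}_\infty .
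\end{equation}

Fix a full-rank lattice $\Lambda\le\bR^d$ and a set $H$ of coset representatives whose closure $P$ is a convex polytope.
The standard example is $\Lambda=c\bZ^d$ with $H=[0,c)^d$, where $c$ is the \emph{stride}.
We call the sets $\lambda+P$ \emph{cells}.
A \emph{template} is a compactly supported real function $\psi\in\bL^1(\bR^d)$, and we put $\ip{f}{T_x\psi}=\int f(x+y)\psi(y)\,dy$.
A finite bank of templates defines $\Phi$ by~\eqref{eq:Phi}, where the supremum over $\lambda+H$ equals the maximum over $\lambda+P$.
In the notation of~\cite{KMPV}, each coordinate of $\Phi$ is a map $\Xi\circ\Psi$.
We write $\norm{\Phi(f)-\Phi(g)}_\infty$ for the supremum over all cells and templates.

Fix a smooth, radial, nonnegative function $\phi$ of integral one that is supported in the ball of radius $\min\{1,1/(2\tau)\}$ about the origin, and put $f_\phi=f*\phi$.
By~\eqref{eq:bernstein},
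\begin{equation}\label{eq:neumann}
\norm{f-f_\phi}_\infty\le\tfrac12\norm{f}_\infty\qquad\text{for all }f\in\bB_\tau .
\end{equation}
Let $\cP_n$ denote the real polynomials in $d$ variables of degree at most $n$.
Each $p\in\cP_n$ gives a template $\psi_p=p(-\partial)\phi$, and integration by parts shows that
\[
\ip{f}{T_x\psi_p}=p(\partial)f_\phi(x).
\]

\subsection{Recovery up to Small Translations}

\begin{thm}[Sampling Theorem for Max Pooling]\label{thm:main}
There is an integer $n$, depending only on $d$, $\tau$, and $P$, with the following property.
For every dense sequence $p_1,p_2,\ldots$ in $\cP_n$, there are $m\in\mathbb{N}$ and $\alpha,\varepsilon_0>0$ such that the bank $\psi_{p_1},\ldots,\psi_{p_m}$ satisfies the following for all $f,g\in\bB_\tau$.
\begin{itemize}
\item[(a)] If $\Phi(f)=\Phi(g)$, then $g=T_af$ for some $a\in P-P$.
\item[(b)] Suppose that $\norm{f}_\infty,\norm{g}_\infty\le1$ and $\norm{\Phi(f)-\Phi(g)}_\infty\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then for every $x_0\in\bR^d$, there is $a\in P-P$ such that
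\[
|T_af(x)-g(x)|\le\varepsilon^\alpha\qquad\text{whenever }|x-x_0|\le\alpha\ln(1/\varepsilon).
\]
\end{itemize}
\end{thm}

In particular, if the $p_j$ are independent with standard Gaussian coefficients, then almost surely some initial segment of the sequence works for all signals at once.
Our second result describes the remaining ambiguity.

\begin{thm}[Size of the Ambiguity]\label{thm:ambiguity}\
\begin{itemize}
\item[(a)] For every $\rho>0$, there is a finite bank such that any $f,g\in\bB_\tau\cap\bL^2(\bR^d)$ with $\Phi(f)=\Phi(g)$ satisfy $g=T_af$ for some $|a|\le\rho$.
\item[(b)] Suppose that $P$ contains a cube of side greater than $2\pi/\tau$. For every finite bank, there are $\rho>0$ and a nonzero $f\in\bB_\tau\cap\bL^2(\bR^d)$ such that $\Phi(T_af)=\Phi(f)$ for all $|a|\le\rho$.
\item[(c)] Let $d=1$, $\Lambda=c\bZ$, and $P=[0,c]$. Some finite bank makes $\Phi$ injective on $\bB_\tau$ if and only if $c<2\pi/\tau$.
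\end{itemize}
\end{thm}

Parts (a) and (b) apply to the same bank.
For a large cell, that bank is \emph{exactly} invariant to all sufficiently small translations of certain signals, and it detects every change of a finite-energy signal other than a small translation.
Both theorems remain true if a Leaky-ReLU precedes the pooling, since an increasing bilipschitz function commutes with maxima.

\begin{remark}[Locality]
The translation in Theorem~\ref{thm:main}(b) must be allowed to depend on $x_0$.
Indeed, take $f$ and $a\ne0$ as in Theorem~\ref{thm:ambiguity}(b).
As $\lambda\to\infty$ in $\Lambda$, the outputs of $f+T_\lambda f$ and $f+T_{\lambda+a}f$ become uniformly close, but no single translation in $P-P$ aligns both summands.
\end{remark}

\begin{remark}[Number of templates]
Conclusion (a) of Theorem~\ref{thm:main} forces $m\ge m_0:=(2\pi)^{-d}|P|\,|B(0,\tau)|$.
To see this, note that for large integers $L$, the $L\Lambda$-periodic members of $\bB_\tau$ form a space of dimension $(m_0+o(1))L^d$, which $\Phi$ maps continuously into $\bR^{mL^d}$.
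Consider the signals whose Fourier coefficients at a fixed basis of the dual lattice are positive.
They form an open subset of a subspace of codimension $d$, and no two of them are translates of each other.
The bound follows from invariance of domain.
\end{remark}

\section{Tame Pairs of Signals}\label{sec:tame}

\subsection{Tameness}

For an entire function $u$ on $\bC^d$, a point $x\in\bR^d$, and $r>0$, put
\[
\norm{u}_{x,r}=\max\{|u(x+z)|:z\in\bC^d,\ |z|\le r\}.
\]
By Hadamard's three circles theorem, applied on complex lines through $x$, the function $\ln\norm{u}_{x,r}$ is convex in $\ln r$.
Given a pair $(f,g)$ of entire functions, we write
\[
u_a(z)=f(z+a)-g(z),\qquad a\in P-P.
\]

\begin{defn}
Let $K,R\ge1$. An entire function $u$ is \emph{$K$-tame at $(x,R)$} if
\[
\norm{u}_{x,r}\le e^{Kr}\norm{u}_{x,R}\qquad\text{for all }r\ge R.
\]
A pair $(f,g)$ is \emph{$K$-tame at $(x,R)$} if this holds for each of the functions $\partial_vf$, $\partial_vg$, and $u_a$, where $v\in\bR^d$ and $a\in P-P$.
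\end{defn}

Tameness is unaffected by scalar multiplication, and the zero function is tame.
A bandlimited function is tame at all sufficiently large radii by~\eqref{eq:bernstein}.
Tameness at radius one is much stronger, as the following lemma shows.

\begin{lem}\label{lem:compact}
Given $K\ge1$ and $\rho>0$, there are $C$ and $n_0$ with the following property.
If $u$ is $K$-tame at $(x,1)$ and $y\in B(x,\rho)$, then $u$ is $C$-tame at $(y,1)$, and the quantities
\[
\norm{u}_{x,1},\qquad\norm{u}_{y,1},\qquad\norm{u}_{y,1/2},\qquad\norm{u}_{\bL^2(B(y,1))},\qquad\max_{|\gamma|\le n_0}|\partial^\gamma u(y)|
\]
agree up to a factor of $C$.
\end{lem}

\begin{proof}
Take $x=0$.
By Montel's theorem, the $K$-tame functions with $\norm{u}_{0,1}=1$ form a compact set $\mathcal{K}$ under locally uniform convergence.
The sets of $(u,y)\in\mathcal{K}\times B(0,\rho)$ for which some derivative of $u$ of order at most $n$ is nonzero at $y$ form an increasing open cover, so one of them, say with $n=n_0$, is the whole space.
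Each listed quantity is then continuous and positive on a compact set.
Tameness at $(y,1)$ follows from $\norm{u}_{y,r}\le\norm{u}_{0,r+\rho}$.
\end{proof}

\subsection{From a Large Ball to a Unit Ball}

The main result of this section is the following. It is essential that $K$ does not depend on $R$.

\begin{thm}[Existence of Tame Points]\label{thm:tame}
For every $\kappa\ge1$, there is $K=K(d,P,\kappa)$ such that every pair that is $\kappa$-tame at $(x_*,R)$ is $K$-tame at $(x,1)$ for some $x\in B(x_*,R)$.
\end{thm}

We deduce this from the corresponding statement for linear families.
For a single function, that statement is a variant of the Donnelly--Fefferman lemma~\cite{DF}.
The version we need is proved in Appendix~\ref{app:linear}.

\begin{lem}\label{lem:linear}
Given $k\in\mathbb{N}$ and $\eta>0$, there is $C_1=C_1(d,k,\eta)$ with the following property.
Let $\cE$ be a vector space of entire functions of dimension at most $k$, let $x_0\in\bR^d$, and let $\kappa,R\ge1$.
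Then there is a measurable $X\subseteq B(x_0,R)$ with $|X|\ge(1-\eta)|B(x_0,R)|$ such that every $u\in\cE$ that is $\kappa$-tame at $(x_0,R)$ is $C_1\kappa$-tame at $(x,1)$ for all $x\in X$.
\end{lem}

The idea of the deduction is to linearize $a\mapsto u_a$ around a best local alignment of $f$ with $g$.
Where the linearization fails, a much better alignment exists, and we linearize again on a smaller ball.
Each failure pushes the alignment error below another singular value of $v\mapsto\partial_vf$, so there can be at most $d$ failures.

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Put $B=B(x_*,R)$.
Throughout, $C\ge1$ denotes a constant that depends only on $d$, $P$, and $\kappa$, and that may change from line to line.
By Lemma~\ref{lem:linear}, there is a measurable $X\subseteq B$ with $|X|\ge|B|/2$ such that all $\partial_vf$ and $\partial_vg$ are $C$-tame at $(x,1)$ for every $x\in X$.

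\medskip\noindent\emph{Step 1: Linearization.}
Let $x\in X$ and $r\ge1$.
By John's theorem, there are orthonormal coordinates on $\bR^d$, depending on $x$, and numbers $\sigma_1(x)\ge\cdots\ge\sigma_d(x)\ge0$ such that
\begin{equation}\label{eq:john}
\norm{\partial_bf}_{x,1}\le|b|_x:=\Big(\sum_i\sigma_i(x)^2b_i^2\Big)^{1/2}\le\sqrt d\,\norm{\partial_bf}_{x,1}.
\end{equation}
Tameness and the min-max principle give
\begin{equation}\label{eq:sigma}
\sigma_i(x')\le e^{Cr}\sigma_i(x)\qquad\text{for }x'\in X\cap B(x,r).
\end{equation}
For $a,a+b\in P-P$, put $\ell_{a,b}(z)=\partial_bf(z+a)$. Lemma~\ref{lem:compact} gives
\begin{equation}\label{eq:ell}
|b|_x\le C\norm{\ell_{a,b}}_{x,1},\qquad\norm{\ell_{a,b}}_{x,r}\le e^{Cr}|b|_x.
\end{equation}
Cauchy's estimate gives $\norm{\partial_i\partial_jf}_{x,r}\le e^{Cr}\min\{\sigma_i(x),\sigma_j(x)\}\le e^{Cr}\sqrt{\sigma_i(x)\sigma_j(x)}$.
Hence, by Taylor's formula,
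\begin{equation}\label{eq:taylor}
\norm{u_{a+b}-u_a-\ell_{a,b}}_{x,r}\le e^{Cr}\omega_x(b),\qquad\text{where }\omega_x(b):=\max_i\sigma_i(x)b_i^2\le|b|\,|b|_x .
\end{equation}
It follows that there is $\delta\in(0,1]$, depending only on $d$, $P$, and $\kappa$, such that for $|b|\le\delta$,
\begin{equation}\label{eq:diff}
|b|_x\le C\norm{u_{a+b}-u_a}_{x,1},\qquad\norm{u_{a+b}-u_a}_{x,r}\le e^{Cr}|b|_x .
\end{equation}

Write $P-P$ as a union of $M$ compact convex sets of diameter at most $\delta$, and let $Q$ be one of them.
For $x\in X$, choose $a(x)\in Q$ minimizing $\norm{u_a}_{x,1}$, and put $u^x=u_{a(x)}$.
Let $w$ be either $u_{a(x)+b}$ or $u^x+\ell_{a(x),b}$, where $a(x)+b\in Q$.
In both cases, $\norm{u^x}_{x,1}\le\norm{w}_{x,1}$.
In the second case, this holds because $t\mapsto\norm{u^x+t\ell_{a(x),b}}_{x,1}$ is convex and is at least $\norm{u^x}_{x,1}-O(t^2)$ on $[0,1]$.
Thus $\norm{w-u^x}_{x,1}\le2\norm{w}_{x,1}$, and \eqref{eq:ell} and~\eqref{eq:diff} give $\norm{w-u^x}_{x,r}\le e^{Cr}\norm{w}_{x,1}$.
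We record two consequences, valid for all $r,\kappa',R'\ge1$:
\begin{gather}
\norm{u^x}_{x,r}\le e^{Cr}\norm{w}_{x,r},\label{eq:quasimin}\\
\text{if $u^x$ is $\kappa'$-tame at $(x,R')$, then $w$ is $C\kappa'$-tame at $(x,R')$.}\label{eq:inherit}
\end{gather}

Let $Y$ be the set of $x\in X$ such that some $u_a$ with $a\in Q$ is not $K$-tame at $(x,1)$.
This set is relatively open in $X$.
By a union bound over the $M$ choices of $Q$, it suffices to prove that $|Y|<|B|/(2M)$ when $K$ is large.
Suppose instead that $|Y|\ge|B|/(2M)$.

\medskip\noindent\emph{Step 2: Choosing the next point.}
Put $\eta_j=(2M)^{-1}2^{-d}(4\cdot10^d)^{-j}$.
For $j=0,\ldots,d+1$, we will construct $x_j\in Y$ and $R_j,\kappa_j\ge1$ such that
\begin{equation}\label{eq:stage}
u^{x_j}\text{ is $\kappa_j$-tame at }(x_j,R_j),\qquad|Y\cap B(x_j,R_j)|\ge\eta_j|B(x_j,R_j)|,
\end{equation}
where $\kappa_j$ is bounded in terms of $d$, $P$, and $\kappa$ alone.
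We may therefore assume throughout that $K$ is large compared with every $\kappa_j$.
Write $D_j=\norm{u^{x_j}}_{x_j,R_j}$.
For $j=0$, take any $x_0\in Y$, with $R_0=2R$ and $\kappa_0=2\kappa$.

Suppose that~\eqref{eq:stage} holds for some $j\le d$.
Apply Lemma~\ref{lem:linear} on $B(x_j,R_j)$ to the span of $u^{x_j}$ and the functions $\ell_{a(x_j),b}$, with $k=d+1$, $\eta=\eta_{d+1}/2$, and the tameness constant $C\kappa_j$ from~\eqref{eq:inherit}.
The resulting set meets $Y$ in a set $Y'$ of measure at least $\eta_j|B(x_j,R_j)|/2$.
There is a point $x\in Y'$ such that
\begin{equation}\label{eq:density}
|Y\cap B(x,r)|\ge\eta_{j+1}|B(x,r)|\qquad\text{for all }0<r\le R_j,
\end{equation}
since otherwise the Vitali covering lemma would give $|Y'|\le10^d\eta_{j+1}|B(x_j,R_j)|$.
We take $x_{j+1}=x$, and we put
\[
b=a(x)-a(x_j),\qquad w=u^{x_j}+\ell_{a(x_j),b},\qquad\omega=\omega_x(b).
\]
By~\eqref{eq:inherit} and the choice of $Y'$, the function $w$ is $C\kappa_j$-tame at $(x,1)$.
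By~\eqref{eq:taylor}, $\norm{u^x-w}_{x,r}\le e^{Cr}\omega$. Therefore
\[
\norm{u^x}_{x,r}\le e^{C\kappa_jr}\max\{\norm{u^x}_{x,1},\omega\}\qquad\text{for all }r\ge1.
\]
On the other hand, $x\in Y$, so~\eqref{eq:inherit} shows that $u^x$ is not $(K/C)$-tame at $(x,1)$.
For large $K$, the maximum above must therefore equal $\omega$, and
\begin{equation}\label{eq:drop}
0<\norm{u^x}_{x,1}\le e^{C\kappa_j-K/C}\omega .
\end{equation}
In particular, $\norm{w}_{x,1}\le C\omega$.
Using~\eqref{eq:quasimin} at $x_j$ and~\eqref{eq:diff} at $x$, we obtain
\begin{gather*}
D_j\le e^{CR_j}\norm{w}_{x,2R_j}\le e^{C\kappa_jR_j}\omega,\qquad\qquad D_j\le e^{CR_j}\norm{u^x}_{x,2R_j},\\
|b|_x\le C\norm{u^x-u^{x_j}}_{x,1}\le2C\norm{u^{x_j}}_{x,1}\le e^{C\kappa_jR_j}D_j.
\end{gather*}
Together with~\eqref{eq:sigma}, these estimates show that there is a fixed $C_*=C_*(d,P,\kappa)\ge1$ such that $\nu:=C_*\kappa_j$ satisfies
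\begin{gather}
\norm{u^x}_{x,r}\le e^{\nu r}\omega\quad(r\ge1),\qquad\qquad D_j\le e^{\nu R_j}\norm{u^x}_{x,2R_j},\label{eq:nu1}\\
e^{-\nu R_j}D_j\le\omega\le|b|_x\le e^{\nu R_j}D_j,\qquad\qquad\sigma_i(x_j)\le e^{\nu R_j}\sigma_i(x)\quad(1\le i\le d).\label{eq:nu2}
\end{gather}
Let $i_{j+1}$ be an index $i$ with $\omega=\sigma_i(x)b_i^2$.
Since $|b_i|\le1$ and $\sigma_i(x)\omega\le|b|_x^2$, we have
\begin{equation}\label{eq:index}
0<\omega\le\sigma_{i_{j+1}}(x_{j+1})\le e^{3C_*\kappa_jR_j}D_j .
\end{equation}

\medskip\noindent\emph{Step 3: Choosing the next radius.}
Put $L(r)=\ln(\omega/\norm{u^x}_{x,r})$.
This function is continuous, nonincreasing, and concave in $\ln r$.
By~\eqref{eq:nu1} and~\eqref{eq:nu2}, $L(r)\ge-\nu r$ for $r\ge1$, and $L(2R_j)\le2\nu R_j$.
By~\eqref{eq:drop}, $L(1)$ is as large as we like when $K$ is large.
Hence there is $s\in[1,2R_j]$ with $L(s)=\nu s$.
Since $L(s)-L(2s)\le3\nu s$, concavity gives
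\begin{equation}\label{eq:concave}
\nu s\le L(r)\le\nu s\big(1+5\ln(s/r)\big)\qquad\text{for }1\le r\le s.
\end{equation}
Put $t=5C_*$.
Taking $r=1$ in~\eqref{eq:concave} shows that $s\ge e^t$ when $K$ is large.
Define
\[
R_{j+1}=e^{-t}s\in[1,R_j],\qquad\kappa_{j+1}=\frac{L(R_{j+1})}{tR_{j+1}}.
\]
By~\eqref{eq:concave}, $1\le\kappa_{j+1}\le6e^tC_*\kappa_j$, which is the promised bound.
For $R_{j+1}\le r\le s$, concavity and $L(s)\ge0$ give
\[
L(R_{j+1})-L(r)\le\frac{\ln(r/R_{j+1})}{t}L(R_{j+1})\le\kappa_{j+1}r.
\]
For $r\ge s$, we have
\[
L(R_{j+1})-L(r)\le L(R_{j+1})+\nu r\le\frac{2r}{s}L(R_{j+1})=2te^{-t}\kappa_{j+1}r\le\kappa_{j+1}r.
\]
Thus $u^x$ is $\kappa_{j+1}$-tame at $(x,R_{j+1})$.
Together with~\eqref{eq:density}, this proves~\eqref{eq:stage} for $j+1$.
Moreover, by~\eqref{eq:index},
\begin{equation}\label{eq:gain}
D_{j+1}=e^{-L(R_{j+1})}\omega\le e^{-5C_*\kappa_{j+1}R_{j+1}}\sigma_{i_{j+1}}(x_{j+1}).
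\end{equation}

\medskip\noindent\emph{Step 4: The contradiction.}
For $1\le j\le d$, we combine~\eqref{eq:index}, the bound~\eqref{eq:gain} from the preceding stage, and~\eqref{eq:nu2} to get
\[
0<\sigma_{i_{j+1}}(x_{j+1})\le e^{-2C_*\kappa_jR_j}\sigma_{i_j}(x_j)\le e^{-C_*\kappa_jR_j}\sigma_{i_j}(x_{j+1}).
\]
Since the $\sigma_i$ are listed in decreasing order, $i_{j+1}>i_j$.
Hence $1\le i_1<\cdots<i_{d+1}\le d$, which is impossible.
\end{proof}

\section{Recovery from Pooled Coefficients}\label{sec:recovery}

\subsection{Separation within a Single Cell}

Call a pair of entire functions \emph{real} if both are real on $\bR^d$.
For such a pair, define
\[
\Delta(p)=\max_{P}p(\partial)f-\max_{P}p(\partial)g,\qquad D=\min_{a\in P-P}\norm{u_a}_{0,1}.
\]
The next result says that on tame pairs, a finite bank has a lower Lipschitz bound modulo translations.

\begin{thm}[Separation of Tame Pairs]\label{thm:cell}
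Let $K\ge1$, and let $n$ be sufficiently large in terms of $d$, $P$, and $K$.
For every dense sequence $p_1,p_2,\ldots$ in $\cP_n$, there is $m$ such that every real pair that is $K$-tame at $(0,1)$ satisfies
\[
\max_{j\le m}|\Delta(p_j)|\ge D/m.
\]
\end{thm}

Theorem~\ref{thm:cell} is a consequence of the following lemma, which we will use again in Section~\ref{sec:rot}.

\begin{lem}\label{lem:cell}
Let $K$ and $n$ be as in Theorem~\ref{thm:cell}, and let $\cO\subseteq\cP_n$ be nonempty and open.
Let $(f_l,g_l)$ be a sequence of real pairs that are $K$-tame at $(0,1)$, with associated $\Delta_l$ and $D_l>0$.
Then there are a subsequence and a nonempty open set $\cO'\subseteq\cO$ such that, along the subsequence,
\[
\liminf_{l\to\infty}|\Delta_l(p)|/D_l>0\qquad\text{for every }p\in\cO'.
\]
\end{lem}

\begin{proof}
Let $Ju(x)=(\partial^\gamma u(x))_{|\gamma|\le n}$, and identify polynomials with their coefficient vectors, so that $p(\partial)u(x)=\ip{p}{Ju(x)}$.
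In this proof, $\norm{\cdot}$ and $\dist$ refer to $\bL^2(B(0,1))$, and implicit constants do not depend on $l$.
Take $n\ge n_0$, where $n_0$ comes from Lemma~\ref{lem:compact} for a ball containing $P$.
Then every $u$ that is $K$-tame at $(0,1)$ satisfies
\begin{equation}\label{eq:jets}
|Ju(x)|\asymp\norm{u}\asymp\norm{u}_{0,1},\qquad|\partial^\gamma u(x)|\lesssim\norm{u}\qquad(x\in P,\ |\gamma|\le n+2).
\end{equation}

\medskip\noindent\emph{Step 1: Branches of critical points.}
Let $S$ be a face of $P$, possibly a vertex or $P$ itself, and let $V$ be the linear space parallel to $S$.
For an entire function $h$, put $W(h,S)=\{\partial_vh:v\in V\}$, and call $S$ \emph{active} for $h$ if $\dim W(h,S)=\dim V$.
If $S$ is not active, then $p(\partial)h$ is constant along some direction in $V$, so its maximum over $S$ is attained on a smaller face.
Hence $\max_Pp(\partial)h$ is attained at a critical point of the restriction of $p(\partial)h$ to an active face.
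(A vertex is active and counts as a critical point.)
After passing to a subsequence, the active faces for $f_l$ and for $g_l$ do not depend on $l$.

Let $S$ be active for $f_l$, of dimension $k$, and choose an orthonormal basis $w_{1,l},\ldots,w_{k,l}$ of $W(f_l,S)$.
The critical points on $S$ are the common zeros of the functions $p(\partial)w_{i,l}$.
Let $S'$ be any face, with parallel space $V'$, and put
\[
\mu_l=\max\{\dist(\partial_{v'}f_l,W(f_l,S)):v'\in V',\ |v'|\le1\}.
\]
We may assume that either $\mu_l=0$ for all $l$ or $\mu_l>0$ for all $l$.
In the second case, a maximizing $v'$ satisfies $\partial_{v'}f_l\in\mu_lw_{0,l}+W(f_l,S)$ for a unit vector $w_{0,l}$ orthogonal to $W(f_l,S)$.
In the first case, we omit the index $0$ below.

Every real linear combination of the $w_{i,l}$ is a directional derivative of $f_l$, and so it is $K$-tame.
Along a subsequence, $w_{i,l}\to w_i$ locally uniformly, where the $w_i$ are orthonormal and all of their real linear combinations are $K$-tame.
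By~\eqref{eq:jets}, the vectors $Jw_i(x)$ are linearly independent for each $x\in P$.
Equivalently, the linear map $p\mapsto(p(\partial)w_i(x))_i$ is onto.
The parametric transversality theorem~\cite[Chapter~2]{GP} then shows that for almost every $p_*\in\cP_n$,
\begin{itemize}
\item the map $(p_*(\partial)w_i)_{i=1}^k:S\to\bR^k$ has only nondegenerate zeros,
\item none of these zeros lies in a proper face of $S$, and
\item $p_*(\partial)w_0$ vanishes at none of them.
\end{itemize}
Fix $p_*\in\cO$ with these properties for all choices of $S$ and $S'$, and also with the roles of $f_l$ and $g_l$ exchanged.

By the implicit function theorem, there is an open ball $\mathcal{B}\subseteq\cO$ centered at $p_*$ such that for large $l$ and $p\in\mathcal{B}$, the critical points of $p(\partial)f_l$ on $S$ form a fixed finite number of smooth branches $x=x(p)$.
These branches lie in the relative interior of $S$, and their derivatives are bounded independently of $l$.
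After shrinking $\mathcal{B}$, the first and third properties above give, along each branch,
\begin{equation}\label{eq:nondeg}
\norm{w}\lesssim|\nabla_V\,p(\partial)w(x)|\quad\text{for }w\in W(f_l,S),\qquad\qquad\mu_l\lesssim|\nabla_{V'}\,p(\partial)f_l(x)|.
\end{equation}
Here $\nabla_V$ is the gradient along $V$.
The same statements hold for $g_l$.

\medskip\noindent\emph{Step 2: A differential inequality.}
Fix a branch $x(p)\in S$ for $f_l$ and a branch $y(p)\in S'$ for $g_l$, and drop the index $l$.
Put
\[
\delta(p)=p(\partial)f(x(p))-p(\partial)g(y(p)).
\]
Since $x$ and $y$ are critical points, $\nabla\delta=Jf(x)-Jg(y)=Ju_{x-y}(y)$.
Write $\theta=|\nabla\delta(p)|$.
Applying~\eqref{eq:jets} to $u_{x-y}$ shows that $\theta\gtrsim D$, and that
\begin{equation}\label{eq:transfer}
\mathcal{L}f(x)-\mathcal{L}g(y)=O(\theta)
\end{equation}
for every differential operator $\mathcal{L}$ of order at most $n+2$ with bounded constant coefficients.
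We claim that
\begin{equation}\label{eq:harnack}
|\nabla^2\delta|\lesssim|\nabla\delta|\qquad\text{on }\mathcal{B}.
\end{equation}

Since $\nabla_{V'}\,p(\partial)g(y)=0$, the estimates~\eqref{eq:nondeg} and~\eqref{eq:transfer} give $\mu\lesssim\theta$.
By this and its symmetric counterpart,
\begin{equation}\label{eq:close}
\dist(\partial_{v'}f,W(f,S))\lesssim\theta|v'|\quad(v'\in V'),\qquad\dist(\partial_vg,W(g,S'))\lesssim\theta|v|\quad(v\in V).
\end{equation}
The residuals in~\eqref{eq:close} are directional derivatives of $f$ or $g$, so~\eqref{eq:jets} applies to them.

Now differentiate along a unit vector $\dot p\in\cP_n$, and let $\dot x\in V$ and $\dot y\in V'$ be the derivatives of the branches.
Put
\[
\mathcal{L}_1=\dot p(\partial)+p(\partial)\partial_{\dot x},\qquad\mathcal{L}_2=\dot p(\partial)+p(\partial)\partial_{\dot y}.
\]
Differentiating the critical point equations shows that $\mathcal{L}_1w(x)=0$ for $w\in W(f,S)$, and that $\mathcal{L}_2w(y)=0$ for $w\in W(g,S')$.
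Let $v\in V$ be a unit vector.
By~\eqref{eq:close}, $\mathcal{L}_2\partial_vg(y)=O(\theta)$, and then~\eqref{eq:transfer} gives $\mathcal{L}_2\partial_vf(x)=O(\theta)$.
Subtracting this from $\mathcal{L}_1\partial_vf(x)=0$ yields
\[
\nabla_V\,p(\partial)\partial_{\dot x-\dot y}f(x)=O(\theta).
\]
By~\eqref{eq:close}, $\partial_{\dot x-\dot y}f$ is within $O(\theta)$ of $W(f,S)$, so the first estimate in~\eqref{eq:nondeg} gives $\norm{\partial_{\dot x-\dot y}f}=O(\theta)$.
The derivative of $\nabla\delta$ along $\dot p$ is therefore
\[
J\partial_{\dot x}f(x)-J\partial_{\dot y}g(y)=J\partial_{\dot x-\dot y}f(x)+\big(J\partial_{\dot y}f(x)-J\partial_{\dot y}g(y)\big)=O(\theta),
\]
which proves~\eqref{eq:harnack}.

\medskip\noindent\emph{Step 3: Passing to the limit.}
By~\eqref{eq:harnack}, the functions $\ln|\nabla\delta_l|$ are uniformly Lipschitz on $\mathcal{B}$.
Hence the normalized functions $\delta_l/|\nabla\delta_l(p_*)|$ have bounded Hessians, and their gradients are bounded above and below in norm.
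Along a subsequence, they either tend to infinity in absolute value or converge in $C^1$ to a function without critical points.
In the latter case, the zero set of the limit is closed and nowhere dense in $\mathcal{B}$.
We pass to such a subsequence for each of the finitely many pairs of branches, and we let $\cO'$ be the complement in $\mathcal{B}$ of the resulting zero sets.
For each $p\in\mathcal{B}$ and large $l$, the number $\Delta_l(p)$ equals $\delta_l(p)$ for some pair of branches.
Since $|\nabla\delta_l(p_*)|\gtrsim D_l$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
If the theorem fails, then for each $l$ there is a $K$-tame real pair with $|\Delta_l(p_j)|<D_l/l$ for all $j\le l$.
This contradicts Lemma~\ref{lem:cell}, since $\cO'$ contains some $p_j$.
\end{proof}

\subsection{Proof of the Sampling Theorem}

For stability, we must also deal with directions in which a signal varies too little for~\eqref{eq:bernstein} to imply tameness at the relevant radius.
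We do this by making the signal exactly constant in those directions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\beta_0=1$, and define $K_j$ and $\beta_{j+1}$ for $j=0,\ldots,2d$ as follows.
By Theorem~\ref{thm:tame} and Lemma~\ref{lem:compact}, there is $K_j$ such that every pair that is $(\beta_j+\tau+1)$-tame at $(x_0,R)$ is $K_j$-tame at $(\lambda,1)$ for some $\lambda\in\Lambda$ whose cell meets $B(x_0,R)$.
Set
\[
\beta_{j+1}=2(\beta_j+3K_j+2\tau+3).
\]
Let $\beta=\beta_{2d+1}$, and take $n$ and $m$ from Theorem~\ref{thm:cell} with $K=\max_jK_j$.
We claim that for all sufficiently large $R$, all $x_0\in\bR^d$, and all $f,g\in\bB_\tau$ bounded by one,
\begin{equation}\label{eq:claim}
\min_{a\in P-P}\norm{T_af_\phi-g_\phi}_{x_0,R}>e^{-R}\qquad\Longrightarrow\qquad\norm{\Phi(f)-\Phi(g)}_\infty>e^{-\beta R}.
\end{equation}
Every largeness condition on $R$ below is independent of $f$, $g$, and $x_0$.

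Assume the left side of~\eqref{eq:claim}.
As in~\eqref{eq:john}, each of the seminorms $v\mapsto\norm{\partial_vf_\phi}_{x_0,R}$ and $v\mapsto\norm{\partial_vg_\phi}_{x_0,R}$ has $d$ orthonormal axes and $d$ singular values.
For some $j\le2d$, none of these $2d$ numbers lies in $[e^{-\beta_{j+1}R},e^{-\beta_jR})$.
Let $\pi$ be the orthogonal projection onto the span of the axes for $f_\phi$ whose singular values are at least $e^{-\beta_jR}$.
Define $\tilde f(x_0+z)=f_\phi(x_0+\pi z)$, and define $\tilde g$ from $g_\phi$ in the same way.
Both functions belong to $\bB_\tau$ and are bounded by one.

Integrating along the segment from $\pi z$ to $z$ gives $\norm{f_\phi-\tilde f}_{x_0,R}\le2Re^{-\beta_{j+1}R}$, while~\eqref{eq:bernstein} gives $\norm{f_\phi-\tilde f}_{x_0,4R}\le2e^{4\tau R}$.
The same bounds hold for $g$, so the three circles theorem yields
\begin{equation}\label{eq:flatten}
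\norm{f_\phi-\tilde f}_{x_0,2R},\ \norm{g_\phi-\tilde g}_{x_0,2R}\le e^{-(\beta_j+3K_j+2)R}.
\end{equation}
Let $\tilde u_a$ denote the differences associated with $(\tilde f,\tilde g)$.
For large $R$, \eqref{eq:flatten} and Cauchy's estimate give
\[
\norm{\tilde u_a}_{x_0,R}\ge\tfrac12e^{-R},\qquad\norm{\partial_v\tilde f}_{x_0,R}\ge\frac{e^{-\beta_jR}}{2\sqrt d}
\]
for all $a\in P-P$ and all unit vectors $v$ in the range of $\pi$, and similarly for $\tilde g$.
Since $\partial_v\tilde f=\partial_{\pi v}\tilde f$ for every $v$, it follows from~\eqref{eq:bernstein} that $(\tilde f,\tilde g)$ is $(\beta_j+\tau+1)$-tame at $(x_0,R)$.

The pair is therefore $K_j$-tame at some $(\lambda,1)$, where $\lambda$ and its cell lie in $B(x_0,2R-1)$ if $R$ is large.
In particular,
\[
\norm{\tilde u_a}_{\lambda,1}\ge e^{-3K_jR}\norm{\tilde u_a}_{\lambda,3R}\ge\tfrac12e^{-(3K_j+1)R}\qquad\text{for all }a\in P-P.
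\]
By Theorem~\ref{thm:cell}, there is $i\le m$ for which the maxima of $p_i(\partial)\tilde f$ and $p_i(\partial)\tilde g$ over $\lambda+P$ differ by at least $e^{-(3K_j+1)R}/(2m)$.
By~\eqref{eq:flatten} and Cauchy's estimate, replacing $(\tilde f,\tilde g)$ with $(f_\phi,g_\phi)$ changes these maxima by $O(e^{-(3K_j+3)R})$.
Since $\beta\ge3K_j+2$, this proves~\eqref{eq:claim}.

To prove (b), write $\varepsilon=e^{-\beta R}$.
By~\eqref{eq:claim}, there is $a\in P-P$ such that $u=T_af-g$ satisfies $|u_\phi|\le e^{-R}$ on $B(x_0,R)$.
Let $N=\lfloor R/2\rfloor$, and let $Eh=h-h_\phi$. Then
\[
u=\sum_{k=0}^{N-1}E^ku_\phi+E^Nu.
\]
Since $\phi$ is supported in the unit ball, $|E^ku_\phi|\le2^ke^{-R}$ on $B(x_0,N)$ for $k<N$.
By~\eqref{eq:neumann}, $\norm{E^Nu}_\infty\le2^{1-N}$.
Hence $|u|\le3\cdot2^{-N}\le e^{-R/4}$ on $B(x_0,R/4)$ when $R$ is large, which is (b) with $\alpha=1/(4\beta)$.

For (a), rescale $f$ and $g$ by a common positive factor, apply (b) with $x_0=0$ and $\varepsilon\to0$, and take a limit point of the resulting vectors $a$.
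\end{proof}

\section{The Size of the Translation Ambiguity}\label{sec:ambiguity}

In this section, we prove the three parts of Theorem~\ref{thm:ambiguity}.
Parts (a) and (c) use the observation that translating a template translates the pooling window.

\begin{proof}[Proof of Theorem~\ref{thm:ambiguity}(a)]
Since $P$ is a convex body, there is $\rho'>0$ such that $P\cap B(q,\rho)$ contains a ball of radius $\rho'$ for every $q\in P$.
Choose a finite set $S$ such that $\Lambda+S$ meets every ball of radius $\rho'$, and add the templates $\pm T_s\phi$ for $s\in S$ to a bank from Theorem~\ref{thm:main}.

Suppose that $\Phi(f)=\Phi(g)$, so that $g=T_af$.
We may assume that $f\ne0$ and $a\ne0$.
The function $f_\phi$ tends to zero at infinity, and it is nonzero by~\eqref{eq:neumann}.
After a change of sign, it attains a positive global maximum on a compact set $Z$.
The window $s+P$ sees this maximum exactly when $s\in Z-P$.
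Hence $Z-P$ and $Z+a-P$ contain the same points of $\Lambda+S$.
Put $v=a/|a|$, and choose $z\in Z$ and $q\in P$ maximizing $v\cdot(z-q)$.
Some $s\in\Lambda+S$ lies in $z+a-P$ and within distance $\rho$ of $z+a-q$.
This point also lies in $Z-P$, so
\[
v\cdot(z-q)\ge v\cdot s\ge v\cdot(z-q)+|a|-\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ambiguity}(b)]
We may assume that the templates $\psi_j$ are nonzero.
For a basis $\xi_1,\ldots,\xi_d$ of $\bR^d$, let $\Gamma=\{x:\xi_i\cdot x\in2\pi\bZ\text{ for all }i\}$.
By hypothesis, there is a nonempty open set of bases with $|\xi_i|<\tau$ for which $P$ contains a translate of a fundamental parallelepiped of $\Gamma$.
The Fourier transforms $\hat\psi_j$ are nonzero entire functions, so we can choose such a basis with $\hat\psi_j(\xi_i)\ne0$ and $\xi_i\cdot\Lambda\subseteq2\pi\mathbb{Q}$ for all $i$ and $j$.
Then $\Gamma\cap\Lambda$ has finite index in $\Lambda$.

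Put $h(x)=\sum_i\cos(\xi_i\cdot(x-x_*))$. Its responses have the form
\[
\ip{h}{T_x\psi_j}=\sum_ir_{ij}\cos\big(\xi_i\cdot(x-x_*)+\theta_{ij}\big),\qquad r_{ij}>0.
\]
The global maximizers of the $j$th response form a coset $x_*+s_j+\Gamma$, which meets every cell.
For almost every $x_*$, none of these cosets meets $\Lambda+\partial P$, and we fix such an $x_*$.
There are finitely many cells modulo $\Gamma\cap\Lambda$.
Hence there are $\rho,\gamma>0$ such that within distance $\rho$ of $\Lambda+\partial P$, each response is at least $\gamma$ below its global maximum.

Let $A$ be the convolution of $e^{-|x|}$ with a nonzero, nonnegative Schwartz function in $\bB_1$.
Then $A\in\bB_1\cap\bL^2(\bR^d)$ is positive, and $\ln A$ is $1$-Lipschitz.
For small $t>0$, the function $f(x)=A(tx)h(x)$ belongs to $\bB_\tau\cap\bL^2(\bR^d)$.
Since the templates have compact support,
\[
\ip{f}{T_x\psi_j}=A(t\lambda)\big(\ip{h}{T_x\psi_j}+O(t)\big)\qquad\text{for }x\in\lambda+P+B(0,\rho),
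\]
uniformly in $\lambda$.
If $t$ is small, then the maximum of the left side over $\lambda+P+B(0,\rho)$ is attained at a point of $\lambda+P$ whose distance to the boundary of the cell exceeds $\rho$.
For $|a|\le\rho$, the window $\lambda+P-a$ contains this point and is contained in $\lambda+P+B(0,\rho)$.
Therefore $\Phi(T_af)=\Phi(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ambiguity}(c)]
If $c\ge2\pi/\tau$, then all translates of $\cos(2\pi x/c)$ belong to $\bB_\tau$ and have the same output.

Let $c<2\pi/\tau$.
Suppose that a bank from Theorem~\ref{thm:main} remains noninjective after we add any finite set of templates $T_s\psi_p$, where $s$ and the coefficients of $p$ are rational.
By Theorem~\ref{thm:main}(a) and~\eqref{eq:neumann}, there are then nonconstant $F_l\in\bB_\tau$ and $a_l\in(0,c]$ with the following property.
For every rational $s$ and $p$, once $l$ is large, the function
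\[
M_{l,p}(s)=\max_{[s,s+c]}p(\partial)F_l
\]
satisfies $M_{l,p}(s+\lambda+a_l)=M_{l,p}(s+\lambda)$ for all $\lambda\in\Lambda$.
We may rescale $F_l$, translate it by an element of $\Lambda$, and add a constant, so that $\norm{F_l'}_\infty=1$, $\max_{[0,c]}|F_l'|\ge1/2$, and $F_l(0)=0$.
Along a subsequence, $a_l\to a$, and $F_l$ converges locally uniformly on $\bC$ to a nonconstant $F$ with $F'\in\bB_\tau$.
Define $M_p$ from $F$ as above.

We claim that $M_p$ is constant. By continuity, it suffices to consider rational $p$.
If $a>0$, then $M_p$ has period $a$.
It therefore attains a global maximum, and by its definition it does so on an interval of length $c\ge a$, which proves the claim.
Suppose that $a=0$.
By~\eqref{eq:bernstein}, the functions $M_{l,p}(s)+Cs^2$ are convex for some $C$ independent of $l$.
Their difference quotients on $[s,s+a_l]$ tend to $2Cs$ for each rational $s$.
Hence $2Cs$ is a subgradient of $M_p(s)+Cs^2$ at each rational $s$, and again $M_p$ is constant.

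It follows that for every $p$, the closed set of global maximizers of $p(\partial)F$ meets every closed interval of length $c$.
This set therefore contains two points of $[0,3c]$ whose distance lies in $[c/2,c]$.
Now fix $n$.
Almost every $p\in\cP_n$ is maximized at a unique point of the compact set $\{(F^{(i)}(x))_{i=0}^n:x\in[0,3c]\}$, because the support function of that set is differentiable almost everywhere.
For such a $p$, the derivatives of $F$ through order $n$ agree at the two points.
Letting $n\to\infty$ along a subsequence shows that $F$ has a period in $[c/2,c]$.
Since $c<2\pi/\tau$ and $F'\in\bB_\tau$, the function $F$ is constant, a contradiction.
\end{proof}

\section{Pooling over Rotations}\label{sec:rot}

The networks trained in~\cite{KMPV} pool over a finite group of planar rotations as well as over translations.
Let $d=2$ and $N=kM$, and let $U$ be the rotation by $2\pi/N$, acting on templates by $U\psi=\psi\circ U^{-1}$.
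We retain $M$ orientations and pool over blocks of $k$ consecutive ones:
\[
\Phi_{\mathrm{rot}}(f)(q,\lambda)=\Big(\max_{qk\le i<(q+1)k}\ \max_{x\in\lambda+P}\ip{f}{T_xU^i\psi_j}\Big)_{j=1}^m,\qquad0\le q<M,\quad\lambda\in\Lambda.
\]
This is the operator $\Xi_w\circ\Psi$ of~\cite{KMPV} for the group $C_N\ltimes\bR^2$ and the retained index set $C_M\times\Lambda$, which need not be a subgroup.

\begin{thm}[Sampling Theorem for Rototranslations]\label{thm:rot}
If $M\ge7$, then there is a finite bank for which $\Phi_{\mathrm{rot}}$ satisfies conclusions (a) and (b) of Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
Since $\phi$ is radial, $U^i\psi_p=\psi_{p\circ U^{-i}}$.
For an entire function $h$ that is real on $\bR^2$, put
\[
m_i(h;p,\lambda)=\max_{\lambda+P}\,(p\circ U^{-i})(\partial)h,\qquad\mu_i(h;p,\lambda)=\max_{i\le i'<i+k}m_{i'}(h;p,\lambda).
\]
If the bank contains every $U^i\psi_p$, then $\Phi_{\mathrm{rot}}(f)$ records $\mu_i(f_\phi;p,\lambda)$ for every $i$.
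We claim that for each $K$, there are $c_0>0$ and finitely many triples $(i,p,\lambda)$ such that every real pair that is $K$-tame at $(0,1)$ satisfies
\[
|\mu_i(f;p,\lambda)-\mu_i(g;p,\lambda)|\ge c_0D
\]
for one of these triples.
The proof of Theorem~\ref{thm:main} then applies with this claim in place of Theorem~\ref{thm:cell}, since the finitely many cells involved lie in $B(x_0,2R-1)$ when $R$ is large.

Let $\mathcal{D}$ consist of the polynomials with rational coefficients and their rotations by powers of $U$.
If the claim fails, then there are $K$-tame real pairs $(f_l,g_l)$ with $D_l>0$ and
\begin{equation}\label{eq:rotsmall}
\mu_i(f_l;p,\lambda)-\mu_i(g_l;p,\lambda)=o(D_l)\qquad\text{for all }i\in\bZ,\ p\in\mathcal{D},\ \lambda\in\Lambda.
\end{equation}
Let $s_l$ be the larger of $\norm{f_l-f_l(0)}_{0,1}$ and $\norm{g_l-g_l(0)}_{0,1}$.
Passing to a subsequence, we assume that it is the former, the other case being identical.
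By Cauchy's estimate, Lemma~\ref{lem:compact}, and the tameness of the derivatives, both $f_l-f_l(0)$ and $g_l-g_l(0)$ are $O(s_l)$ on compact sets.
Taking $p=1$ in~\eqref{eq:rotsmall} gives $|f_l(0)-g_l(0)|\le O(s_l)+o(D_l)$.
Since $D_l\le\norm{f_l-g_l}_{0,1}$, we conclude that $D_l=O(s_l)$.
Along a subsequence, $(f_l-f_l(0))/s_l$ converges to a nonconstant entire function $h$.

Suppose first that $\mu_i(h;p,\lambda)$ depends on $i$ for some $p$ and $\lambda$.
After rotating $p$, we have $\mu_0(h;p,\lambda)>\mu_1(h;p,\lambda)$.
This inequality holds on a nonempty open set $\cO\subseteq\cP_n$, where $n$ may be taken as large as we like.
For $p\in\cO\cap\mathcal{D}$ and large $l$, the bound $D_l=O(s_l)$ and~\eqref{eq:rotsmall} show that $\mu_0>\mu_1$ for both $f_l$ and $g_l$.
Hence $\mu_0=m_0$ for both functions, and so $m_0(f_l;p,\lambda)-m_0(g_l;p,\lambda)=o(D_l)$.
This contradicts Lemma~\ref{lem:cell}, which applies in the cell $\lambda+P$ by Lemma~\ref{lem:compact}.

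Thus $\mu_i(h;p,\lambda)$ never depends on $i$.
For each $p$ and $\lambda$, the indices that maximize $m_i(h;p,\lambda)$ then meet every block of $k$ consecutive integers.
In particular, two of them satisfy $0<i'-i\le k$.
Fix $\lambda$ and $n$, and consider the compact set of vectors of derivatives through order $n$ at $z=0$ of the functions $z\mapsto h(x+U^iz)$, where $x\in\lambda+P$ and $i\in\bZ$.
Choose $p\in\cP_n$ that is maximized at a unique point of this set.
Then for some $x,y\in\lambda+P$, the functions $h(x+U^iz)$ and $h(y+U^{i'}z)$ agree through order $n$.
Letting $n\to\infty$ along a subsequence, we obtain $x,y\in\lambda+P$ and $V\in\{U,\ldots,U^k\}$ such that $h$ is invariant under the rigid motion $z\mapsto Vz+(y-Vx)$.

Infinitely many $\lambda$ share the same $V$, and $y-Vx=(I-V)\lambda+O(1)$.
Hence two of these symmetries differ by a nonzero translation.
The group of periods of $h$ is therefore closed, nontrivial, and invariant under $V$.
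Since $V$ is a rotation by an angle in $(0,2\pi/7]$, the map $V-I$ scales lengths by a factor in $(0,1)$.
The group thus contains arbitrarily short nonzero vectors $t$, together with $Vt$, so it equals $\bR^2$.
Then $h$ is constant, a contradiction.
\end{proof}

\begin{ex}[Hexagonal textures]
The number seven cannot be lowered.
Suppose that $M\le6$ and that $12$ divides $N$.
Let $h(x)=\sum_{i=1}^3\cos(\xi_i\cdot x)$, where $\pm\xi_1,\pm\xi_2,\pm\xi_3$ are the vertices of a regular hexagon in $B(0,\tau)$, and suppose that $P$ contains a fundamental domain for the periods of $h$.
For any template $\psi$, the maximum of $\ip{h}{T_xU^i\psi}$ over a cell is independent of the cell and has period $N/6\le k$ in $i$.
Hence $h$ and its rotation by $30^\circ$ have the same output for every bank, although neither is a translate of the other.
\end{ex}

\section{Conclusion}

For bandlimited inputs, a single layer of transversal max pooling with a suitable finite bank of templates
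\begin{itemize}
\item determines its input up to a small translation at every stride,
\item does so with H\"older stability that is independent of the extent of the input, and
\item is exactly invariant to small translations of some inputs once the cell is wider than a wavelength.
\end{itemize}

Several questions remain open.
The most practical is whether the number of templates can be taken proportional to $\tau^d|P|$, as in linear sampling.
It would also be useful to know the best H\"older exponent and to have a reconstruction algorithm.
When at most six orientations are retained, one may ask whether a finite bank still determines every signal up to a rigid motion.
For that question, and for pooling over continuous rotations or dilations, our approach would need a version of Theorem~\ref{thm:tame} in which the relevant alignments change from one cell to the next.

\begin{thebibliography}{99}

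\bibitem{BT} R. Balan and E. Tsoukanis, \emph{G-invariant representations using coorbits: Bi-Lipschitz properties}, arXiv:2308.11784.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. \textbf{7} (1973), 345--356.

\bibitem{BSL} J. Bruna, A. Szlam, and Y. LeCun, \emph{Signal recovery from pooling representations}, ICML 2014, arXiv:1311.4025.

\bibitem{BPPSS} L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljevi\'c, \emph{Persistent transcendental B\'ezout theorems}, arXiv:2307.02937.

\bibitem{CCD} J. Cahill, P. G. Casazza, and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B \textbf{3} (2016), 63--76.

\bibitem{CIMP} J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer, \emph{Group-invariant max filtering}, arXiv:2205.14039.

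\bibitem{CS} M. Cornalba and B. Shiffman, \emph{A counterexample to the ``transcendental Bezout problem''}, Ann. of Math. \textbf{96} (1972), 402--406.

\bibitem{DR} A. Das and C. Rosendal, \emph{A sphere obstruction for the Hilbert shift quotient}, arXiv:2610.31468.

\bibitem{DF} H. Donnelly and C. Fefferman, \emph{Nodal sets of eigenfunctions on Riemannian manifolds}, Invent. Math. \textbf{93} (1988), 161--183.

\bibitem{DG} N. Dym and S. J. Gortler, \emph{Low dimensional invariant embeddings for universal geometric learning}, arXiv:2205.02956.

\bibitem{FK} P. J. S. G. Ferreira and A. Kempf, \emph{Superoscillations: Faster than the Nyquist rate}, IEEE Trans. Signal Process. \textbf{54} (2006), 3732--3740.

\bibitem{Garnett} J. B. Garnett, \emph{Bounded analytic functions}, Springer, 2007.

\bibitem{GZLZL} A. C. Gilbert, Y. Zhang, K. Lee, Y. Zhang, and H. Lee, \emph{Towards understanding the invertibility of convolutional neural networks}, arXiv:1705.08664.

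\bibitem{GL} P. Grohs and L. Liehr, \emph{On foundational discretization barriers in STFT phase retrieval}, J. Fourier Anal. Appl. \textbf{28} (2022).

\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential topology}, Prentice-Hall, 1974.

\bibitem{KMPV} E. J. King, D. G. Mixon, M. Perlmutter, and L. Ver Hoef, \emph{Transversal pooling neural networks}, arXiv:2609.36237.

\bibitem{Kovrijkine} O. Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc. \textbf{129} (2001), 3037--3047.

\bibitem{LPPA} H. Leterme, K. Polisano, V. Perrier, and K. Alahari, \emph{On the shift invariance of max pooling feature maps in convolutional neural networks}, arXiv:2209.11740.

\bibitem{Levin} B. Ya. Levin, \emph{Lectures on entire functions}, American Mathematical Society, 1996.

\bibitem{MZ} S. Mallat and S. Zhong, \emph{Characterization of signals from multiscale edges}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{14} (1992), 710--732.

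\bibitem{Meyer} Y. Meyer, \emph{Wavelets: Algorithms and applications}, SIAM, 1993.

\bibitem{MQ} D. G. Mixon and Y. Qaddura, \emph{Injectivity, stability, and positive definiteness of max filtering}, arXiv:2212.11156.

\bibitem{Papoulis} A. Papoulis, \emph{Generalized sampling expansion}, IEEE Trans. Circuits Syst. \textbf{24} (1977), 652--654.

\bibitem{PKLDH} M. Puthawala, K. Kothari, M. Lassas, I. Dokmani\'c, and M. de Hoop, \emph{Globally injective ReLU networks}, arXiv:2006.08464.

\bibitem{RY} N. Roytwarf and Y. Yomdin, \emph{Bernstein classes}, Ann. Inst. Fourier \textbf{47} (1997), 825--858.

\bibitem{VP} M. Voorhoeve and A. J. van der Poorten, \emph{Wronskian determinants and the zeros of certain functions}, Indag. Math. \textbf{37} (1975), 417--424.

\bibitem{Zhang} R. Zhang, \emph{Making convolutional networks shift-invariant again}, ICML 2019.

\end{thebibliography}

\appendix

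\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We use three classical facts.
\begin{itemize}
\item[(i)] \emph{Weak type estimate}~\cite[Chapters I and III]{Garnett}. If $h(z)=\int(z-t)^{-1}d\mu(t)$ for a finite positive measure $\mu$ on $\bR$, then the set of $x\in\bR$ with $\sup_{y>0}|h(x+iy)|>t$ has measure at most $C\mu(\bR)/t$.
\item[(ii)] \emph{Remez inequality}~\cite{BG}. If a polynomial of degree $j$ is bounded by one on a subset of $B(0,1)$ of at least half the volume, then it is bounded by $(8d)^j$ on $B(0,1)$.
\item[(iii)] \emph{Minimum modulus theorem}~\cite[Lecture 11]{Levin}. If $q$ is entire on $\bC$ with $q(0)=1$, then for each $r>0$ there is $\rho\in[r,2r]$ such that $\min_{|s|=\rho}\ln|q(s)|\ge-C\max_{|s|\le4er}\ln|q(s)|$.
\end{itemize}
We first treat polynomials.
The induction on dimension uses Wronskians, a standard device for counting zeros in linear families (see~\cite{VP}).

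\begin{lem}\label{lem:poly}
Given $k$ and $\eta$, there is $C_0=C_0(d,k,\eta)$ with the following property.
Let $n\ge1$, and let $\cE$ be a space of complex polynomials of degree at most $n$ with $\dim\cE\le k$.
Then for all $x\in B(0,n)$ outside a set of measure at most $\eta|B(0,n)|$, every member of $\cE$ is $C_0$-tame at $(x,1)$.
\end{lem}

\begin{proof}
\emph{One polynomial in one variable.}
Let $q\ne0$ have degree at most $n$.
We claim that
\begin{equation}\label{eq:oneline}
|q(x+s)|\le e^{5t|s|}|q(x)|\qquad\text{for all }s\in\bC
\end{equation}
holds for all real $x$ outside a set of measure $Cn/t$.
By conjugation, it suffices to consider $\operatorname{Im}s\ge0$.
Reflecting a zero from the upper to the lower half-plane preserves $|q|$ on $\bR$ and increases it on the upper half-plane.
We may therefore assume that all zeros $z_j$ satisfy $\operatorname{Im}z_j\le0$.
On the upper half-plane, $h=q'/q$ then has the form in (i), where $\mu$ is a sum of at most $n$ Poisson kernels and point masses.
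Suppose that $\sup_{y>0}|h(x+iy)|\le t$, and put $y=|s|$.
Integrating $h$ gives $|q(x+iy)|\le e^{ty}|q(x)|$.
Next, put $\zeta_j=(s-iy)/(x+iy-z_j)$.
Since $\ln|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$, we have
\[
\ln\left|\frac{q(x+s)}{q(x+iy)}\right|=\sum_j\ln|1+\zeta_j|\le2y|h(x+iy)|+2y|\operatorname{Im}h(x+iy)|\le4ty.
\]
The claim now follows from (i).

\medskip\noindent\emph{One polynomial in $d$ variables.}
Apply the claim on lines in a fixed direction, integrate over the directions, and take $t=C/\eta$.
By Fubini's theorem and Markov's inequality, for all $x\in B(0,n)$ outside a set of relative measure $\eta/2$, we have $|q(x+s\theta)|\le e^{5t|s|}|q(x)|$ for all $s\in\bC$ and at least half of the real unit vectors $\theta$.
Let $q_j$ be the homogeneous part of degree $j\ge1$ of $q(x+\cdot)$.
By Cauchy's estimate, $|q_j|\le(5et/j)^j|q(x)|$ on half of $B(0,1)$.
By (ii) and polarization, $|q_j(z)|\le(Ct|z|/j)^j|q(x)|$ for all $z\in\bC^d$.
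Summing over $j$ gives
\begin{equation}\label{eq:onepoly}
|q(x+z)|\le e^{C|z|}|q(x)|\qquad\text{for all }z\in\bC^d,
\end{equation}
where from now on $C$ may depend on $d$, $k$, and $\eta$.

\medskip\noindent\emph{Induction on $k$.}
The case $\cE=\{0\}$ is trivial. Otherwise, fix a nonzero $q\in\cE$.
For each $i\le d$, the polynomials $w_i=q\,\partial_ip-p\,\partial_iq$ with $p\in\cE$ have degree at most $2n$, and they form a space of dimension at most $k-1$.
Apply the inductive hypothesis to these spaces on $B(0,2n)$, with $\eta/(2^{d+1}d)$ in place of $\eta$.
Outside a subset of $B(0,n)$ of relative measure $\eta$, the bound~\eqref{eq:onepoly} holds and every $w_i$ is $C$-tame at $(x,1)$.

Fix such an $x$, and normalize so that $q(x)=1$ and $\norm{p}_{x,1}=1$.
Cauchy's estimate gives $\norm{w_i}_{x,1/2}\le C$, so $\norm{w_i}_{x,r}\le e^{Cr}$ for $r\ge1$ by Lemma~\ref{lem:compact}.
Restrict to a complex line $s\mapsto x+s\theta$ with $|\theta|=1$.
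By (iii), there is $\rho\in[r,2r]$ such that $|q|\ge e^{-Cr}$ on the circle $|s|=\rho$.
On this circle, the derivative of $p/q$ is $\sum_i\theta_iw_i/q^2$, which is bounded by $e^{Cr}$.
Hence there is a constant $c$ with $|p-cq|\le e^{Cr}$ on the circle, and therefore inside it.
Evaluating at $s=0$ gives $|c|\le e^{Cr}$.
Thus $|p|\le e^{Cr}$ for $|s|\le r$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Take $C_0$ from Lemma~\ref{lem:poly}, and put $A=12e^{1+2C_0}$ and $n=\lceil A\kappa R\rceil$.
The Taylor polynomials of degree $n$ at $x_0$ of the members of $\cE$ form a space of dimension at most $k$.
Apply Lemma~\ref{lem:poly} after the change of variables $z\mapsto x_0+(R/n)z$.
Since $R/n\le1$, we obtain a set $X$ of the required measure such that each of these polynomials $p$ satisfies
\begin{equation}\label{eq:polytame}
\norm{p}_{x,r}\le e^{C_0nr/R}\norm{p}_{x,1}\qquad(x\in X,\ r\ge1).
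\end{equation}
Let $u\in\cE$ be $\kappa$-tame at $(x_0,R)$ with $\norm{u}_{x_0,R}=1$, and let $p$ be its Taylor polynomial.
Since $\norm{u}_{x_0,AR}\le e^n$, Cauchy's estimate gives, for $x\in X$,
\[
\norm{u-p}_{x,2R}\le\norm{u-p}_{x_0,3R}\le e^n\sum_{j>n}(3/A)^j\le\tfrac14e^{-2C_0n}.
\]
In particular, $\norm{p}_{x,2R}\ge1/2$, and then~\eqref{eq:polytame} gives $\norm{p}_{x,1}\ge\frac12e^{-2C_0n}$.
Hence $\norm{u-p}_{x,2R}\le\frac12\norm{p}_{x,1}\le\norm{u}_{x,1}$.
Since $n/R\le2A\kappa$, it follows that
\[
\norm{u}_{x,r}\le3e^{2AC_0\kappa r}\norm{u}_{x,1}\qquad\text{for }1\le r\le2R.
\]
For $r\ge2R$, we combine this with $\norm{u}_{x,r}\le\norm{u}_{x_0,2r}\le e^{2\kappa r}\norm{u}_{x,2R}$.
\end{proof}

\end{document}
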